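\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{The Limiting Power Envelope of Invariant Tests for Diffuse Differences of Matrix Normal Means at a Fixed, Sufficiently Large Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider two samples of $\ell\times m$ Gaussian matrices with a common Kronecker covariance whose factors are unknown and unrestricted. The total sample size $N=n+1$ is fixed, and $\ell,m\to\infty$ with $m/\ell\to r\in(0,\infty)$. We ask how much power is lost, in testing equality of the means, by not knowing the covariance. We treat tests that are invariant under affine changes of the row and column coordinates, and local alternatives in which no singular value of the standardized mean difference dominates. For every $N\ge4$, the efficiency of such a test relative to the known-covariance chi-square test is at most
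\[
\frac{n-1}{n}\cdot\frac{n+\sqrt{n^2-4}}{2(n^2-4)}\cdot\Big(n-r-\frac1r\Big)_+ .
\]
There is an absolute constant $N_0$ such that, for every fixed $N\ge N_0$, Rao's score test attains this bound at every aspect ratio where it is positive. Its statistic is then an exact pivot and is asymptotically normal, with no mixing, sparsity or eigenvalue condition. The proof integrates by parts along group orbits and solves the resulting extremal problem on noncrossing pairings in closed form.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent $\ell\times m$ matrices with
\begin{equation}\label{model}
\operatorname{vec}X_i\sim N_p(\operatorname{vec}\mu_1,B\otimes A),\qquad
\operatorname{vec}Y_i\sim N_p(\operatorname{vec}\mu_2,B\otimes A).
\end{equation}
Here $p=\ell m$, and the row covariance $A$ and column covariance $B$ are arbitrary unknown positive definite matrices. Put $N=n_1+n_2$ and $n=N-1$. The problem is to test
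\[
H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2
\]
when $N$ is fixed and both sides of the matrices are large.

Hotelling's $T^2$ test loses power as the dimension approaches the sample size \citep{BS}, and it is undefined in the present regime. For fixed $N$, \citet{HTG} proposed a likelihood ratio test under a diagonal working covariance. \citet{SSLL} replaced the diagonal by blocks, obtaining the block independent likelihood ratio test (BILT). One of their aims is to gain power on matrix-variate data by using both row and column dependence. However, a block can contain at most $N-2$ entries, and the power theorems of both papers let $N\to\infty$. This leaves two questions at fixed $N$. How much of the known-covariance power can be recovered? Which test recovers it?

Other work on matrix-valued means includes \citet{AT}, \citet{TTM}, \citet{HFSZ} and \citet{CLLX}. For the covariance in \eqref{model}, \citet{DM} found the exact sample size at which the maximum likelihood estimator (MLE) exists. \citet{FORW} and \citet{HC} bounded its error without assumptions on the condition number. Error bounds do not settle the two questions. At fixed $N$, the number of covariance parameters is proportional to the number of observed entries, as in the problem of \citet{NS}, and their estimation affects the power at first order.

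If $A$ is known, the problem becomes multivariate analysis of variance. The maximal invariant is then a list of eigenvalues with a known density, which is the starting point for power envelopes in high dimensions \citep{OMH,JO}. With both factors unknown and $n\ge3$, there is no such reduction to eigenvalues. We know of no earlier power envelope for this case.

We answer both questions for invariant tests and diffuse local alternatives, once $N$ exceeds an absolute constant. Suppose that $m/\ell\to r\in(0,\infty)$, and define
\begin{equation}\label{eff}
\cE_n(r)=\frac{n-1}{n}\cdot\frac{(n-r-r^{-1})_+}{\theta\,(n^2-4)},
\qquad \theta=\frac{n-\sqrt{n^2-4}}2 .
\end{equation}
Consider alternatives at which the level-$q$ chi-square test with known covariance has limiting power $1-\Phi(z_q-\lambda)$, where $z_q=\Phi^{-1}(1-q)$. Assume that no singular value of the standardized mean difference dominates. The results are as follows.
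\begin{itemize}
\item For every fixed $N\ge4$, no invariant test has limiting power above $1-\Phi(z_q-\lambda\sqrt{\cE_n(r)})$.
\item For fixed $N\ge N_0$, Rao's score statistic is asymptotically normal under $H_0$ as soon as $n\ell m-\ell^2-m^2\to\infty$. Its null law does not depend on $A$ or $B$.
\item For fixed $N\ge N_0$ and $r+r^{-1}<n$, the score test attains the bound. This range of $r$ extends to the threshold for existence of the MLE.
\end{itemize}
We do not compute $N_0$. For $4\le N<N_0$, we prove the bound but not its attainment.

\medskip\noindent\textbf{Outline.} Section~\ref{s2} reviews BILT, invariance and the MLE. Section~\ref{s3} defines the statistic and states the results. Section~\ref{s4} concludes. The proofs are in Appendices~\ref{apA}--\ref{apC}.

\section{Preliminary}\label{s2}
BILT splits the $p$ entries into $K$ blocks of size $b$ and uses
\[
T_{\mathrm{BILT}}=N\sum_{k=1}^K\log\{1+T_k^2/(N-2)\},
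\]
where $T_k^2$ is Hotelling's statistic for block $k$. Theorem~3 of \citet{SSLL} gives its asymptotic null normality for fixed $N\ge b+3$, under stationarity and mixing conditions on the summands. For matrices they take $b$ to be a multiple of $\ell$, which requires $\ell\le N-2$. We impose no such conditions, but we assume the Kronecker form \eqref{model}, which they do not.

An orthogonal transformation of the $N$ observations gives a multiple of the grand mean and $n$ independent contrasts $D_1,\dots,D_n$, with $D_1=\sqrt{n_1n_2/N}(\bar X-\bar Y)$. They satisfy
\begin{equation}\label{canon}
D_1=A^{1/2}(M+Z_1)B^{1/2},\qquad D_i=A^{1/2}Z_iB^{1/2}\quad(i\ge2),
\end{equation}
where $Z_1,\dots,Z_n$ have independent standard normal entries and
\[
M=\sqrt{n_1n_2/N}\,A^{-1/2}(\mu_1-\mu_2)B^{-1/2}.
\]
We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\op$ for the operator norm.

The testing problem is unchanged when every observation is mapped by $X\mapsto aXb+c$, with $a$ and $b$ invertible. A test is \emph{invariant} if it is also unchanged. For $\ell=1$ and $m\le N-2$, this is the class in which Hotelling's test is uniformly most powerful. By \eqref{canon}, an invariant test is a function of $(M+Z_1,Z_2,\dots,Z_n)$ that is constant on the orbits of $(D_i)\mapsto(aD_ib)$.

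Under $H_0$, the likelihood equations are
\begin{equation}\label{mle}
\hat A=\frac1{Nm}\sum_{i=1}^nD_i\hat B^{-1}D_i^\top,\qquad
\hat B=\frac1{N\ell}\sum_{i=1}^nD_i^\top\hat A^{-1}D_i .
\end{equation}
By geodesic convexity, every positive definite solution maximizes the likelihood \citep{W}. Put
\[
d=n\ell m-\ell^2-m^2 .
\]

\begin{theorem}[Theorem~1.2(1) in \citealp{DM}]\label{thmDM}
If $d>0$, the MLE $\hat B\otimes\hat A$ exists and is unique almost surely.
\end{theorem}

\section{Method}\label{s3}
\subsection{Score statistic}
For $d>0$, Rao's score statistic is
\[
T=\frac{n_1n_2}{N}\tr\big\{\hat A^{-1}(\bar X-\bar Y)\hat B^{-1}(\bar X-\bar Y)^\top\big\},
\]
where $(\hat A,\hat B)$ is fitted under $H_0$ by \eqref{mle}. For $\tau>-1$, let $P_\tau$ be the law of $(\sqrt{1+\tau}Z_1,Z_2,\dots,Z_n)$.

\begin{lemma}\label{lem1}
Let $d>0$ and $T^\circ=T-Np/n$.
\begin{enumerate}
\item[(i)] $T$ is invariant, its null law depends only on $(N,\ell,m)$, and $\E T^\circ=0$ under $H_0$.
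\item[(ii)] The law of $T^\circ$ in dimensions $(\ell,m)$ under $P_\tau$ equals the law of $-T^\circ$ in dimensions $(\ell,n\ell-m)$ under $P_{-\tau/(1+\tau)}$. Both pairs of dimensions have the same $d$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{apA}. Part (ii) uses the castling transform of \citet{SK}, which \citet{DMW} applied to the existence of MLEs.

The \emph{score test} rejects when $T$ exceeds its upper null $q$-quantile. By (i), it has level $q$ in finite samples, and the quantile can be simulated with identity covariance.

\subsection{Asymptotic normality}
\begin{theorem}\label{thmnull}
There is an absolute constant $N_0$ with the following property. Fix $N\ge N_0$, and let $\ell,m$ vary so that $d\to\infty$. Under \eqref{model} and $H_0$, for arbitrary $A$ and $B$,
\[
\frac{T-Np/(N-1)}{\sigma_{N,\ell,m}}\overset{d}{\to}N(0,1),
\]
where $\sigma^2_{N,\ell,m}$ is the null variance of $T$. The ratio $\sigma^2_{N,\ell,m}/d$ is eventually bounded away from zero and infinity.
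\end{theorem}

The proof is in Appendix~\ref{apC}. The variance depends on no unknown parameter, so it need not be estimated from the data.

\subsection{Power envelope}
We use two conditions.
\begin{itemize}
\item[(C1)] $N$ is fixed, $\ell,m\to\infty$, and $m/\ell\to r\in(0,\infty)$.
\item[(C2)] $\|M\|^2/\sqrt{2p}\to\lambda\in(0,\infty)$ and $\|M\|_\op/\|M\|\to0$.
\end{itemize}
We call alternatives satisfying (C2) \emph{diffuse}. Its second requirement holds, for example, with probability tending to one when the entries of $M$ have equal magnitudes and independent random signs. It excludes matrices $M$ of bounded rank. If $A$ and $B$ were known, the chi-square test based on $\|M+Z_1\|^2$ would have limiting power $1-\Phi(z_q-\lambda)$.

For invariant tests, a diffuse shift acts like an inflated variance of the first contrast.

\begin{lemma}\label{lem2}
Assume (C1) and (C2), and let $\tau=\|M\|^2/p$. Uniformly over invariant tests, the power at $M$ differs by $o(1)$ from the rejection probability under $P_\tau$.
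\end{lemma}

\begin{theorem}\label{thmenv}
Assume \eqref{model}, (C1), (C2) and $N\ge4$. The power $\beta$ of any sequence of invariant level-$q$ tests satisfies
\[
\limsup\beta\le1-\Phi\Big(z_q-\lambda\sqrt{\cE_n(r)}\Big).
\]
\end{theorem}

Lemma~\ref{lem2} is proved in Appendix~\ref{apA} and Theorem~\ref{thmenv} in Appendix~\ref{apB}. The idea is that an invariant test is uncorrelated with the Gaussian divergence of any vector field tangent to the orbits. We subtract such divergences from the log-likelihood ratio and minimize the variance of what remains.

\subsection{Asymptotic power of the score test}
\begin{theorem}\label{thmpow}
Assume \eqref{model}, (C1), (C2), $N\ge N_0$ and $r+r^{-1}<N-1$. For arbitrary $A$ and $B$, the power of the level-$q$ score test satisfies
\[
\beta(T)\to1-\Phi\Big(z_q-\lambda\sqrt{\cE_n(r)}\Big).
\]
Hence the score test is asymptotically most powerful among invariant tests against every such sequence of alternatives.
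\end{theorem}

The proof is in Appendix~\ref{apC}. If $r+r^{-1}\ge N-1$, the bound in Theorem~\ref{thmenv} equals $q$ and is attained trivially. For $N\ge N_0$, the envelope is therefore determined at every $r\in(0,\infty)$.

\begin{remark}
Under the conditions of Theorem~\ref{thmpow}, not knowing $A$ and $B$ multiplies the squared Mahalanobis distance needed for a given power by exactly $\cE_n(r)^{-1/2}$. For square matrices, $\cE_n(1)=(1-1/n)/(1+\theta)^2$. For fixed $r$ and large $n$, $\cE_n(r)=1-(1+r+r^{-1})/n+O(n^{-2})$.
\end{remark}

\begin{remark}
When it is positive, $p\,\cE_n(m/\ell)$ equals $d$ times a function of $n$ alone. Here $d+1$ is the number $n\ell m$ of coordinates of the contrasts minus the dimension $\ell^2+m^2-1$ of the group acting on them. Thus the information about $\tau$ is asymptotically proportional to the number of coordinates left after the reduction by invariance.
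\end{remark}

\section{Conclusion}\label{s4}
For matrix normal data with a fixed sample size $N\ge N_0$, formula \eqref{eff} gives the exact cost of unknown row and column covariances for invariant tests against diffuse alternatives. The score test pays only this cost, and it needs no block size or bandwidth.

Three questions remain. The first is attainment for $4\le N<N_0$; a large $N$ is used only in Appendix~\ref{apC}, to control the MLE. The second is the envelope against signals of bounded rank. The third is the exact maximin power over all tests. The group is not amenable, so the Hunt--Stein theorem does not apply, and we make no claim about non-invariant tests.

\begin{thebibliography}{99}\small
\bibitem[Allen and Tibshirani(2012)]{AT} Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J. R. Stat. Soc. B} 74.
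\bibitem[Bai and Saranadasa(1996)]{BS} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6.
\bibitem[Bilu and Linial(2006)]{BL} Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26.
\bibitem[Cui et~al.(2024)]{CLLX} Cui, S., Li, D., Li, R. and Xue, L. (2024). Hypothesis testing for high-dimensional matrix-valued data. arXiv:2412.07987.
\bibitem[D'Aristotile et~al.(2003)]{DDN} D'Aristotile, A., Diaconis, P. and Newman, C. M. (2003). Brownian motion and the classical groups. \emph{IMS Lecture Notes Monogr. Ser.} 41.
\bibitem[Derksen and Makam(2021)]{DM} Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.} 5. arXiv:2007.10206.
\bibitem[Derksen et~al.(2022)]{DMW} Derksen, H., Makam, V. and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum Math. Sigma} 10.
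\bibitem[Franks et~al.(2021)]{FORW} Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
\bibitem[He and Cheng(2026)]{HC} He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\bibitem[Hornstein et~al.(2019)]{HFSZ} Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{J. Amer. Statist. Assoc.} 114.
\bibitem[Hu et~al.(2019)]{HTG} Hu, Z., Tong, T. and Genton, M. G. (2019). Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. \emph{Biometrics} 75.
\bibitem[Johnstone and Onatski(2020)]{JO} Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. \emph{Ann. Statist.} 48.
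\bibitem[Jones(2001)]{J} Jones, V. F. R. (2001). The annular structure of subfactors. \emph{Monogr. Enseign. Math.} 38.
\bibitem[Meckes(2019)]{Me} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Mingo and Speicher(2006)]{MS} Mingo, J. A. and Speicher, R. (2006). Second order freeness and fluctuations of random matrices I. \emph{J. Funct. Anal.} 235.
\bibitem[Neyman and Scott(1948)]{NS} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\bibitem[Nourdin and Peccati(2012)]{NP} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem[Onatski et~al.(2013)]{OMH} Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
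\bibitem[Pasquier and Saleur(1990)]{PS} Pasquier, V. and Saleur, H. (1990). Common structures between finite systems and conformal field theories through quantum groups. \emph{Nuclear Phys. B} 330.
\bibitem[Sato and Kimura(1977)]{SK} Sato, M. and Kimura, T. (1977). A classification of irreducible prehomogeneous vector spaces and their relative invariants. \emph{Nagoya Math. J.} 65.
\bibitem[Shin et~al.(2026)]{SSLL} Shin, M., Seo, K., Lee, S. H. and Lim, J. (2026). Block-independent likelihood ratio testing for high-dimensional mean vectors with applications to matrix-variate data. arXiv:2605.21848.
\bibitem[Touloumis et~al.(2015)]{TTM} Touloumis, A., Tavar\'e, S. and Marioni, J. C. (2015). Testing the mean matrix in high-dimensional transposable data. \emph{Biometrics} 71.
\bibitem[Wiesel(2012)]{W} Wiesel, A. (2012). Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.} 60.
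\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Lemmas~\ref{lem1} and~\ref{lem2}}\label{apA}
In the appendices, expectations are under $P_0$. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ may depend on $n$. We use Gaussian concentration, the Gaussian Poincar\'e inequality and hypercontractivity. We also use concentration on $SO(k)$: a $1$-Lipschitz function of a Haar matrix deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$ \citep[Chapter~5]{Me}.

\begin{proof}[Proof of Lemma~\ref{lem1}]
The MLE is unique and hence equivariant, so $T$ is invariant. We set $T^\circ=0$ on the invariant null set where uniqueness or existence fails.

Stack the contrasts into an $n\ell\times m$ matrix $D$. For $a\succ0$, let $\Pi_a$ be the orthogonal projection onto the column space of $(I_n\otimes a^{1/2})D$, and divide it into $\ell\times\ell$ blocks. Eliminating $\hat B$ from \eqref{mle}, with $a=\hat A^{-1}$, gives
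\begin{equation}\label{bal}
\sum_{i=1}^n(\Pi_a)_{ii}=\frac m\ell I_\ell,\qquad T=N\ell\tr(\Pi_a)_{11}.
\end{equation}
Under $H_0$, the $n$ block traces are exchangeable and sum to $m$. This proves (i).

Put $m'=n\ell-m$. Then $d=mm'-\ell^2$ is symmetric in $m$ and $m'$, and $m'>0$. The statistic depends only on the column space of $D$. Under $P_\tau$, this space is the image of a uniformly random subspace when the first block is multiplied by $(1+\tau)^{1/2}$. Its orthogonal complement has the same description with dimension $m'$ and factor $(1+\tau)^{-1/2}$.

The projection attached to the complement and to $a^{-1}$ is $I-\Pi_a$. It satisfies the first equation in \eqref{bal} with $m'$ in place of $m$. The corresponding statistic is $N\ell^2-T$, and $N\ell^2-T-N\ell m'/n=-T^\circ$.
\end{proof}

Let $S=(\|Z_1\|^2-p)/\sqrt{2p}$. The likelihood ratio $dP_\tau/dP_0$ is
\[
L_\tau=(1+\tau)^{-p/2}\exp\{\tau\|Z_1\|^2/(2+2\tau)\}.
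\]
If $\tau\sqrt{p/2}\to\lambda\in\R$, then
\begin{equation}\label{lan}
\log L_\tau=\lambda S-\lambda^2/2+o_P(1),\qquad \E L_\tau^2=(1-\tau^2)^{-p/2}\to e^{\lambda^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem2}]
Let $U$ and $V$ be independent Haar matrices in $O(\ell)$ and $SO(m)$. An invariant test has the same power at $M$ and at $UMV^\top$. Let $L_M$ be the likelihood ratio of this mixture. It suffices to show that $\E(L_M-L_\tau)^2\to0$.

A Gaussian integral gives $\E L_ML_\tau=e^{\tau\|M\|^2/2}\to e^{\lambda^2}$. Also, $\E L_M^2=\E e^{\tr UH}$ with $H=MV^\top M^\top$, and $\E\|H\|^2/\ell=\|M\|^4/p\to2\lambda^2$.

The norm $\|H\|$ is $\|M\|_\op^2$-Lipschitz in $V$. So $\|H\|/\sqrt\ell$ has sub-Gaussian fluctuations of scale $\|M\|_\op^2/\sqrt p\to0$. It follows that $\|H\|^2/\ell\to2\lambda^2$ in probability and that $\E e^{C\|H\|^2/\ell}$ is eventually bounded.

For nonzero deterministic $H$, the law of $\sqrt\ell\tr(UH)/\|H\|$ tends to $N(0,1)$ uniformly in $H$ \citep{DDN}. Hence $\tr UH\to N(0,2\lambda^2)$ in law. Concentration on the two components of $O(\ell)$ gives $\E e^{2\tr UH}\le\E e^{C\|H\|^2/\ell}$. By uniform integrability, $\E L_M^2\to e^{\lambda^2}$. Together with \eqref{lan}, this proves the claim.
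\end{proof}

\section{Proof of Theorem~\ref{thmenv}}\label{apB}
Assume (C1) and $n\ge3$. Put $x_i=p^{-1/4}Z_i$ and $\xi=e_1e_1^\top-I_n/n$, so that $\tr\xi=0$ and $\tr\xi^2=1-1/n$. Write $F\simeq F'$ if $\E(F-F')^2\to0$.

\subsection{Integration by parts along orbits}
A \emph{word} is a product in which letters $x_i$ alternate with letters $x_j^\top$. The empty words are $I_\ell$ and $I_m$. A \emph{trace polynomial} is a finite sum of terms
\[
\alpha\,w_0\prod_j(p^{-1/2}\tr w_j),
\]
with fixed words $w_j$ and coefficients $\alpha$ that converge as $p\to\infty$. It is \emph{scalar} if the factors $w_0$ are absent. A scalar trace polynomial converges to a constant in every $L^s$, $s<\infty$. Indeed, the mean of a normalized trace converges by Wick's formula, its variance vanishes by the Poincar\'e inequality, and hypercontractivity controls its higher moments. Call $F$ \emph{regular} if $F/\sqrt p$ is a scalar trace polynomial.

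For a vector field $\cV$ in the variables $Z$, write $\cV F=\langle\cV,\nabla F\rangle$ and $\delta\cV=\langle Z,\cV\rangle-\operatorname{div}\cV$. An \emph{orbit field} has the form
\[
\cV=p^{-1/2}(aZ_i+Z_ib)_{i\le n},
\]
where $a$ and $b$ are trace polynomials. We call $\delta\cV$ an \emph{orbit divergence}. The Wick ordering of a homogeneous polynomial $F$ is $\wick F=e^{-\nabla^2/2}F$, its component in the Wiener chaos of the same degree.

For matrix units $e_{uv}$ we have
\[
\sum e_{uv}Xe_{uv}^\top=(\tr X)I,\qquad \sum e_{uv}Xe_{uv}=X^\top,\qquad \sum e_{uv}\tr(e_{uv}^\top X)=X.
\]
Each such contraction creates at most one new trace. Consequently the Laplacian $\nabla^2$ and Wick ordering preserve trace polynomials, and orbit divergences are regular. Moreover, if $F,F'$ are regular and $\cV$ is an orbit field, then $\cV F$ and $\langle\nabla F,\nabla F'\rangle$ are scalar trace polynomials.

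\begin{lemma}\label{stein}
Let $\Delta=\delta\cV$ be an orbit divergence, let $F$ be regular, and let $g$ be measurable and invariant with $|g|\le1$. Then $\E g\Delta=0$, and for each real $s$,
\[
e^{s^2\Var(F+\Delta)/2}\,\E ge^{is(F+\Delta)}-e^{s^2\Var(F)/2}\,\E ge^{isF}\to0 .
\]
\end{lemma}
\begin{proof}
For constant $a,b$, the flow $Z_i\mapsto e^{ta}Z_ie^{tb}$ preserves $g$. So the distributional derivative of $g$ along its generator is zero. An orbit field is a combination of these generators with polynomial coefficients. Hence $\E[gG\Delta]=\E[g\,\cV G]$ for smooth $G$ whose derivatives have polynomial growth. The choice $G=1$ gives the first claim.

Let $\psi(t)=\E ge^{is(F+t\Delta)}$ for $0\le t\le1$. Then
\[
\psi'(t)=-s^2\E\big[g\,(\cV F+t\cV\Delta)e^{is(F+t\Delta)}\big]
=-s^2\{\Cov(F,\Delta)+t\Var\Delta\}\psi(t)+o(1),
\]
because $\cV F$ and $\cV\Delta$ concentrate at their means $\Cov(F,\Delta)$ and $\Var\Delta$. The variances are bounded by the Poincar\'e inequality. Integration in $t$ gives the second claim.
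\end{proof}

\subsection{Marked pairings}
For $f\in(\R^n)^{\otimes2k}$, define
\[
P(f)=\sum_{i_1,\dots,i_{2k}}f(i_1,\dots,i_{2k})\tr\big(x_{i_1}x_{i_2}^\top\cdots x_{i_{2k-1}}x_{i_{2k}}^\top\big),
\qquad W(f)=\wick{P(f)}.
\]
Extend both maps linearly to finite sums $f=\sum_{k\ge1}f_k$. Place the positions $1,\dots,2k$ on a circle. Letters $j$ and $j+1$ share a column index when $j$ is odd and a row index when $j$ is even. Let $\mathcal D_k$ be the dihedral group of $2k$ permutations that preserve each of these two matchings. Put
\[
\langle f,f'\rangle_*=\sum_k\sum_{\pi\in\mathcal D_k}\langle f_k,\pi f_k'\rangle .
\]
This is a real version of the cyclic Fock space of \citet{MS}.

A \emph{diagram} $\sigma$ is a noncrossing pairing of the $2k$ positions with one chord marked. Its tensor $t_\sigma$ has a factor $\xi$ on the marked chord and $I_n$ on every other chord. Let $\cT_k$ be the span of these tensors, and $\cT=\bigoplus_{k\ge1}\cT_k$. Thus $\cT_1=\R\xi$.

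For $k\ge2$, let $\partial_j$ be the partial trace over positions $j,j+1$. The remaining positions are renumbered so as to preserve cyclic order and parity. The adjoint $\partial_j^*$ inserts an unmarked chord. We have
\begin{equation}\label{rules}
\partial_jt_\sigma=\begin{cases}
n\,t_{\sigma'}&\text{if $\{j,j+1\}$ is an unmarked chord},\\
0&\text{if it is the marked chord},\\
t_{\sigma'}&\text{otherwise}.
\end{cases}
\end{equation}
In the first case, $\sigma'$ omits the chord. In the third, it merges the chords at $j$ and $j+1$, keeping the mark if one of them had it.

Let $\rho_j=r^{-1/2}$ for odd $j$ and $\rho_j=r^{1/2}$ for even $j$, and set
\[
\cR=\operatorname{span}\{\partial_j^*t_\sigma+\rho_jt_\sigma:\ \text{all $\sigma$ and $j$}\}\subset\cT .
\]

\begin{lemma}\label{wicklem}
\begin{enumerate}
\item[(i)] Any finitely many $W(f)$ are asymptotically jointly normal, and $\E W(f)W(f')\to\langle f,f'\rangle_*$.
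\item[(ii)] For each diagram $\sigma$, there is $f\in\cT$ with $P(t_\sigma)\simeq W(f)$.
\item[(iii)] For each $f\in\cR$, there is an orbit divergence $\Delta$ with $W(f)\simeq\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Different chaoses are orthogonal. In degree $2k$, Wick's formula gives
\[
\E W(f)W(f')=p^{-k}\sum_{\pi\in S_{2k}}\langle f,\pi f'\rangle\,\ell^{\,u(\pi)}m^{v(\pi)}.
\]
Here $u(\pi)\le k$ counts the cycles formed by the row matching and its image under $\pi$, and $v(\pi)\le k$ does the same for columns. Both equal $k$ exactly when $\pi\in\mathcal D_k$. This gives the covariance. The same count shows that every Wick-ordered product of traces of nonempty words is bounded in $L^2$.

For normality we use the standard argument of \citet{NP}. The variable $F=W(f)$ equals $\delta\cV$ for $\cV=\sum_k\nabla W(f_k)/(2k)$, and $\cV F$ is a scalar trace polynomial. So $\frac{d}{ds}\E e^{isF}=-s\Var(F)\E e^{isF}+o(1)$. Joint normality follows by linearity.

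(ii) Wick's theorem expands $P(t_\sigma)$ as a sum over partial pairings of its letters. The paired letters are contracted and the rest are Wick ordered. Complete pairings contribute multiples of $\tr\xi=0$. A partial pairing with $j<k$ pairs contributes $p^{-j/2}$, a factor $\ell$ or $m$ for each free matrix index, and a term bounded in $L^2$.

Form a graph on the $2k$ matrix indices. Each pair gives one edge joining its row indices and one joining its column indices. Free indices correspond to cycles. A pair of adjacent letters gives a loop. Deleting that pair extracts the convergent factor $\ell/\sqrt p$ or $m/\sqrt p$, and leaves the same situation for a partial trace of $t_\sigma$.

Suppose that $j\ge1$ and no pair is adjacent. Then every cycle has at least two edges. Some edge lies on no cycle, because an index between a paired and an unpaired letter has degree one. So there are fewer than $j$ cycles, and the term is negligible. The surviving terms are therefore convergent multiples of $W(\partial\cdots\partial t_\sigma)$. By \eqref{rules}, these tensors lie in $\cT$.

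(iii) Let $j$ be odd. After a rotation, $P(t_\sigma)=\tr w$ and $P(\partial_j^*t_\sigma)=\tr(w\sum_ix_ix_i^\top)$, where $w$ is a combination of nonempty $\ell\times\ell$ words of equal length. Take the orbit field with $a=\wick w$ and $b=0$. For a coordinate $z$ of $Z$, we have $z\,\wick F=\wick{zF}+\wick{\partial F/\partial z}$. This gives
\[
\delta\cV=W(\partial_j^*t_\sigma)+p^{-1/2}\,\wick{\sum_{i,u,t,v}(Z_i)_{uv}\frac{\partial w_{ut}}{\partial(Z_i)_{tv}}}.
\]
When the derivative falls on the last letter of $w$, the index $t$ is free and the sum equals $\ell\tr w$. On any other letter, it gives one or two nonempty traces and no free index. Thus
\[
\delta\cV\simeq W(\partial_j^*t_\sigma)+\sqrt{\ell/m}\,W(t_\sigma).
\]
For even $j$, exchange rows and columns.
\end{proof}

\subsection{The extremal problem}
\begin{lemma}\label{extremal}
We have $\cT=\R\xi+\cR$ and $\inf_{f\in\xi+\cR}\|f\|_*^2=2\cE_n(r)$.
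\end{lemma}

Diagrams form an annular Temperley--Lieb module \citep{J}. We use its spin-chain representation \citep{PS} and verify the properties that we need.

\begin{proof}
Every diagram with $k\ge2$ has an unmarked chord between adjacent positions. Removing such chords one at a time gives $\cT=\R\xi+\cR$.

\emph{Step 1: an isometry.} Let $\Omega_k$ be the set of $\omega\in\{\pm1\}^{2k}$ with exactly $k-1$ minus signs. The \emph{start} of an unmarked chord is the endpoint from which the positively oriented arc to the other endpoint avoids the marked chord. Suppose that $\omega$ is $+1$ at both ends of the marked chord and has opposite signs at the ends of every other chord. Then set
\[
u_\sigma(\omega)=\prod_{\text{starts }j}\theta^{\omega_j/2}.
\]
Otherwise set $u_\sigma(\omega)=0$. Define $\partial_j:\R^{\Omega_k}\to\R^{\Omega_{k-1}}$ by
\[
\partial_ju=\theta^{1/2}u(\cdots{+}{-}\cdots)+\theta^{-1/2}u(\cdots{-}{+}\cdots),
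\]
with the displayed signs at positions $j,j+1$.

The vectors $u_\sigma$ also obey \eqref{rules}. The first case is the identity $\theta+\theta^{-1}=n$. The second holds because the marked chord carries equal signs. For the third, suppose first that two unmarked chords merge, either side by side or nested. Let $s$ be the sign at the start of the merged chord. The two chords and $\partial_j$ then contribute the factors $\theta^{s/2},\theta^{s/2},\theta^{-s/2}$ in some order, with product $\theta^{s/2}$. If an unmarked chord merges with the marked one, the signs are forced and the two factors are $\theta^{1/2}$ and $\theta^{-1/2}$. The starts of all other chords are unchanged.

In both representations, $\partial_j^*$ inserts an unmarked chord. Induction on $k$ now gives
\[
\langle t_\sigma,t_{\sigma'}\rangle=\tr(\xi^2)\langle u_\sigma,u_{\sigma'}\rangle.
\]
Hence $\iota:t_\sigma\mapsto u_\sigma$ extends to a linear map, which is an isometry up to this factor.

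The map $\iota$ is onto $\R^{\Omega_k}$. By induction, it suffices to show for $k\ge2$ that a vector $u$ killed by every $\partial_j$ is zero. For such $u$, changing an adjacent ${+}{-}$ to ${-}{+}$ multiplies $u(\omega)$ by $-\theta$. On a circle this move is always available, so repeated moves must revisit a configuration. Since $0<\theta<1$, this forces $u=0$.

\emph{Step 2: the functional that vanishes on $\cR$.} Let $\alpha_1,\alpha_2$ solve
\begin{equation}\label{alph}
\theta^{1/2}\alpha_2+\theta^{-1/2}\alpha_1=r^{-1/2},\qquad
\theta^{1/2}\alpha_1+\theta^{-1/2}\alpha_2=r^{1/2}.
\end{equation}
Solving these equations gives the first identity below, and multiplying them gives the second:
\begin{equation}\label{alph2}
\alpha_1\alpha_2=\frac{n-r-r^{-1}}{n^2-4},\qquad \alpha_1^2+\alpha_2^2+n\alpha_1\alpha_2=1 .
\end{equation}
Let $\varphi_k(\omega)$ be the product of a factor $\alpha_1$ for each minus sign at an odd position and a factor $\alpha_2$ for each minus sign at an even position. Then $\varphi_1=1$, and \eqref{alph} says that $\partial_j\varphi_k=\rho_j\varphi_{k-1}$. The functional
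\[
\Lambda(f)=\sum_k(-1)^{k-1}\langle\varphi_k,\iota f_k\rangle
\]
therefore vanishes on $\cR$ and has $\Lambda(\xi)=1$. Thus $\xi+\cR=\{f\in\cT:\Lambda(f)=1\}$.

The value $\Lambda(t_\sigma)$ is the product of the factors $-\rho_j$ met while removing chords. Since $\mathcal D_k$ preserves the two types of adjacency, $\Lambda$ is $\mathcal D_k$-invariant on $\cT_k$. Its squared Euclidean norm there is $\|\varphi_k\|^2/\tr\xi^2$, because $\iota$ is onto. Also $\|f\|_*^2=\sum_k2k\|\bar f_k\|^2$, where $\bar f_k$ is the $\mathcal D_k$-average of $f_k$. The Cauchy--Schwarz inequality is sharp on each finite set of degrees, so
\begin{equation}\label{infim}
\inf_{\Lambda(f)=1}\|f\|_*^2=2\tr(\xi^2)\Big/\sum_{k\ge1}\frac{\|\varphi_k\|^2}k .
\end{equation}

\emph{Step 3: summation.} Let $G(z)=(1+\alpha_1^2z)(1+\alpha_2^2z)$. Then $\|\varphi_k\|^2$ is the coefficient of $z^{k-1}$ in $G(z)^k$. By Lagrange inversion, $\sum_kt^k\|\varphi_k\|^2/k$ is the formal solution of $z=tG(z)$. All coefficients are nonnegative. Iteration from $z=0$ therefore shows that its value at $t=1$ is the least positive root of $z=G(z)$, or $\infty$ if there is none.

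By \eqref{alph2}, the equation $z=G(z)$ reads
\[
(\alpha_1\alpha_2z)^2-n(\alpha_1\alpha_2z)+1=0.
\]
The sum is thus $\theta/(\alpha_1\alpha_2)$ if $\alpha_1\alpha_2>0$, and $\infty$ otherwise. Substitution in \eqref{infim} gives $2\cE_n(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmenv}]
We have
\begin{equation}\label{Sdec}
S=W(\xi)/\sqrt2+W(I_n)/(n\sqrt2),
\end{equation}
and $W(I_n)$ is the orbit divergence with $a=I$ and $b=0$. Fix $f\in\xi+\cR$. Put $F=W(f)/\sqrt2$ and $v=\|f\|_*^2/2$. By Lemma~\ref{wicklem}, $F\to N(0,v)$ in law, and $S\simeq F+\Delta$ for an orbit divergence $\Delta$.

Let $g$ be a sequence of invariant level-$q$ tests. Pass to a subsequence along which the power tends to its upper limit and the measures $\E[g\,1\{S\in\cdot\}]$ and $\E[g\,1\{F\in\cdot\}]$ converge weakly. Call the limits $\nu_S$ and $\nu_F$. They have mass at most $q$, and they are bounded above by the measures $N(0,1)$ and $N(0,v)$. Lemma~\ref{stein} gives
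\[
\int e^{isx+s^2/2}\,\nu_S(dx)=\int e^{isx+s^2v/2}\,\nu_F(dx),\qquad s\in\R .
\]
Both sides are entire in $s$, so the identity also holds at $s=-i\lambda$. By Lemma~\ref{lem2} and \eqref{lan}, the left side is then the limiting power. By the Neyman--Pearson lemma, the right side is at most $1-\Phi(z_q-\lambda\sqrt v)$. Take the infimum over $f$ and apply Lemma~\ref{extremal}.
\end{proof}

\section{Proofs of Theorems~\ref{thmnull} and~\ref{thmpow}}\label{apC}
We show that the score statistic can be approximated by variables $W(f)$ with $f\in\cT$. Invariance and Lemma~\ref{extremal} then determine its efficiency. In this appendix $n$ is fixed and exceeds a sufficiently large absolute constant; this requirement defines $N_0$. Inside estimates, $r$ stands for $m/\ell$.

Let $y_i=Z_i/\sqrt{n\ell}$, and stack these matrices into $y\in\R^{n\ell\times m}$. Let $\Pi$ be the projection onto the column space of $y$. For symmetric $\ell\times\ell$ matrices $a\succ0$ and $h$, define
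\[
K(a)=\sum_iy_i^\top ay_i,\qquad
\Psi(a)=\frac1r\sum_iy_iK(a)^{-1}y_i^\top,\qquad
\cL h=\frac1r\sum_{i,j}\Pi_{ij}h\Pi_{ji}.
\]
Write $[h]_0=h-(\tr h/\ell)I$. The derivative of $\Psi$ at $I$ is $-\cL$. The likelihood equation in \eqref{bal} is $\Psi(a)=a^{-1}$, and at its solution
\begin{equation}\label{Jdef}
J:=\frac{T^\circ}{N\ell}=\tr\Big\{K(a)^{-1}\sum_{i,j}\xi_{ij}\,y_i^\top ay_j\Big\}.
\end{equation}
Note that $|J|\le m$.

\begin{lemma}\label{gap}
If $\ell\le m\le0.55\,n\ell$ and $\ell\to\infty$, then with probability tending to one,
\begin{equation}\label{good}
\tfrac1{16}I\preceq K(I)\preceq3.1\,I,\qquad \|\Psi(I)-I\|_\op\le0.1,\qquad
\|[\cL h]_0\|\le0.6\|h\|\ \text{ for all }h .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=r/n$. The singular values of $y$ lie in $[1-\sqrt\gamma-o_P(1),\,1+\sqrt\gamma+o_P(1)]$. This gives the first claim.

Write $\Pi=U\Pi_0U^\top$ with $U$ Haar in $SO(n\ell)$. For a unit vector $u$, the quantity
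\[
\{r\,u^\top\Psi(I)u\}^{1/2}=\|\Pi(I_n\otimes u)\|
\]
is $1$-Lipschitz in $U$ and has mean square $r$. Concentration and a net of size $9^\ell$ give $\|\Psi(I)-I\|_\op\le C/\sqrt n$ with probability tending to one.

For symmetric $H$, orthogonal invariance gives $\E\Pi H\Pi=b_1H+b_2(\tr H)I$. Taking $H=I$ and $H=e_1e_1^\top$ yields $b_1+n\ell b_2=\gamma$ and $b_1+b_2=\gamma^2+o(1)$. Hence $[\E\cL h]_0=(\gamma+o(1))[h]_0$. It remains to bound the symmetric form $Q(h,h')=\langle h,(\cL-\E\cL)h'\rangle$. We use a dyadic decomposition, as in \citet{BL}.

Let $\mathcal K_k$ be the set of symmetric matrices with rank at most $k$ and operator norm at most one. The quantity
\[
\{r\langle h,\cL h\rangle\}^{1/2}=\|\Pi(I_n\otimes h)\Pi\|
\]
is $2\|h\|_\op$-Lipschitz in $U$ and has mean square at most $r\|h\|^2$. Fix $h,h'\in\mathcal K_k$ and $t\ge1$. Concentration and polarization give $|Q(h,h')|\le Ct^2k/\sqrt n$, except with probability $Ce^{-ct^2\ell k}$.

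The set $\mathcal K_k$ has a $1/8$-net in operator norm of size $e^{C\ell k}$. Each approximation error is $1/8$ times a sum of two elements of $\mathcal K_k$. So the supremum of $|Q|$ on $\mathcal K_k^2$ is at most twice its maximum on the net. Taking $t$ to be a large constant, we obtain with probability tending to one
\[
\sup_{\mathcal K_k^2}|Q|\le Ck/\sqrt n\quad\text{for all }k\le\ell .
\]
The map $\cL$ is positive, with $\cL I=\Psi(I)\preceq2I$ and $\E\cL I=I$. Hence also $|Q(h,h')|\le3k$ for $h\in\mathcal K_k$ and $\|h'\|_\op\le1$. For $h\in\mathcal K_{2^i}$ and $h'\in\mathcal K_{2^j}$, a weighted geometric mean of the two bounds gives
\[
|Q(h,h')|\le Cn^{-1/8}\,2^{(i+j)/2}\,2^{-|i-j|/4}.
\]
By grouping its ordered eigenvalues dyadically, any $h$ can be written as $\sum_is_ih_i$ with $h_i\in\mathcal K_{2^i}$ and $\sum_i2^is_i^2\le2\|h\|^2$. Therefore $|Q(h,h)|\le Cn^{-1/8}\|h\|^2$. This proves the third claim for large $n$.
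\end{proof}

\begin{lemma}\label{approx}
Assume (C1) and $\ell\le m\le n\ell/2$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, there is $f\in\cT$ with $\limsup\E\{J-W(f)\}^2\le\varepsilon^2$.
\item[(ii)] $\liminf\Cov(J,S)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a contraction.} Let $\cG$ be the event \eqref{good} with its constants relaxed to $1/20$, $4$, $0.2$ and $2/3$. On $\cG$ we have $\sum_iy_iy_i^\top\preceq5rI$. Therefore
\begin{equation}\label{basic}
\|(I_n\otimes h)y\|\le C\sqrt r\|h\|,\qquad \|K(h)\|\le C\sqrt r\|h\|,\qquad
\Big\|\sum_iy_iby_i^\top\Big\|\le C\sqrt r\|b\|,
\end{equation}
where the last bound follows by duality. Also $\|K(h)\|_\op\le4\|h\|_\op$. Define
\[
\Gamma(h)=\big[h+(I+h)^{-1}-\Psi(I+h)\big]_0 .
\]
By \eqref{basic}, the derivative of $\Gamma$ at a small $h$ differs from $[\cL\,\cdot\,]_0$ by at most $C\|h\|_\op$, as an operator for the Frobenius norm. So there is an absolute $\varepsilon_0\in(0,1/2)$ such that $\Gamma$ is $3/4$-Lipschitz on the convex set $\{\|h\|_\op\le\varepsilon_0\}$. For $h$ in this set and $y,y'\in\cG$, a telescoping sum and the same bounds give
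\[
\|\Gamma_y(h)-\Gamma_{y'}(h)\|\le C\|y-y'\|.
\]

Let $\chi$ be the metric projection onto that convex set. Put $h_0=0$ and $h_{t+1}=\Gamma(\chi(h_t))$. These traceless matrices converge to a fixed point $h_\infty$, and $\|h_t-h_\infty\|\le(3/4)^t\|h_\infty\|$. For every $t\le\infty$, the map $Z\mapsto h_t$ is $C/\sqrt{n\ell}$-Lipschitz on $\cG$.

\emph{Step 2: the projection is inactive.} For orthogonal $O$, the map $Z_i\mapsto OZ_i$ preserves $\cG$ and sends $h_t$ to $Oh_tO^\top$. Since $\tr h_t=0$, it follows that $\E[h_t\mid\cG]=0$. For a unit vector $u$, extend $u^\top h_tu$ from $\cG$ to all $Z$ with the same Lipschitz constant. The mean of the extension is at most $C/\sqrt{n\ell}$ in absolute value. Gaussian concentration and a net of size $9^\ell$ give, for each $t\le\infty$,
\begin{equation}\label{opn}
\|h_t\|_\op\le C/\sqrt n\le\varepsilon_0/2
\end{equation}
with probability tending to one.

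Whenever $\|h_\infty\|_\op<\varepsilon_0$, the matrix $a=I+h_\infty$ makes $a^{-1}-\Psi(a)$ a multiple of $I$. The multiple is zero because $\tr\{a\Psi(a)\}=\ell$. Thus $a$ solves the likelihood equation.

Fix a finite $t$. Consider the event on which \eqref{good} holds and \eqref{opn} holds for $h_0,\dots,h_t,h_\infty$. Let $\cU$ be its open neighborhood of radius $\ell^{1/4}$ in the variables $Z$. Such a perturbation changes $y$ by $o(1)$. For large $\ell$, it follows that $\cU\subset\cG$ and that these $h_s$ have operator norm below $\varepsilon_0$ on $\cU$. They are smooth there, by the implicit function theorem in the case of $h_\infty$. By Theorem~\ref{thmDM}, $J$ agrees almost everywhere on $\cU$ with the resulting smooth function \eqref{Jdef}.

By Gaussian concentration, there is a $1$-Lipschitz cutoff $\zeta$ with values in $[0,1]$, supported in $\cU$, such that
\begin{equation}\label{cut}
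P_0(\zeta\ne1)\le e^{-c\sqrt\ell}.
\end{equation}

\emph{Step 3: approximation of the gradient.} Let $J_t$ be the expression \eqref{Jdef} at $a=I+h_t$. Let $\mathcal A_s$ and $\mathcal B_s$ be the derivatives of $\Gamma$ in $h$ and in $y$, evaluated at $h_s$. Let $g_s$ and $g_s'$ be the partial gradients of \eqref{Jdef} in $a$ and in $y$, evaluated at $I+h_s$. On $\cU$,
\[
\nabla_yJ_t=g_t'+\sum_{j=1}^t\mathcal B_{t-j}^*\mathcal A_{t-j+1}^*\cdots\mathcal A_{t-1}^*g_t .
\]
The gradient $\nabla_yJ$ is the corresponding infinite series with every subscript equal to $\infty$. In both series, the $j$th term has norm at most $C_n(3/4)^j\sqrt\ell$.

The $j$th term is formed by sums, products, normalized traces and inverses, and all matrices involved have bounded operator norm. It is therefore Lipschitz in $(h_{t-j},\dots,h_t)$ for the Frobenius norm, with a constant depending only on $j$ and $n$. The term $g_t'$ is likewise Lipschitz in $h_t$. We first discard the terms with large $j$ and then use $\|h_s-h_\infty\|\le(3/4)^s\sqrt\ell$. This gives a $t$, independent of $\ell$, for which
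\[
\|\nabla_Z(J-J_t)\|\le\varepsilon/2\quad\text{on }\cU.
\]

The expression $J_t$ contains finitely many inverses. Each is applied to a symmetric matrix whose spectrum lies in a fixed compact subset of $(0,\infty)$. Replace each inverse by a truncated Neumann series. These series and their derivatives converge uniformly, at rates independent of the dimension. So we obtain a polynomial $\tilde J$ with $\|\nabla_Z(J-\tilde J)\|\le\varepsilon$ on $\cU$.

\emph{Step 4: proof of (i).} Apart from normalized traces, the matrices in $\tilde J$ are built from identities by sums, products, and the maps $b\mapsto\sum_iy_iby_i^\top$ and $a\mapsto\sum_iy_i^\top ay_i$. These operations generate only noncrossing pairings. The single occurrence of $\xi$ in \eqref{Jdef} marks one chord. Thus
\[
\tilde J=\sum_\sigma c_\sigma(Z)P(t_\sigma),
\]
a finite sum in which the $c_\sigma$ are scalar trace polynomials. Each $c_\sigma$ converges to a constant in $L^4$. Each $P(t_\sigma)$ is bounded in $L^4$, by Lemma~\ref{wicklem} and hypercontractivity. Lemma~\ref{wicklem}(ii) now gives $\tilde J\simeq W(f)$ for some $f\in\cT$.

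The polynomial $\tilde J$ is linear in $\xi$. By exchangeability, its mean is unchanged when $\xi$ is replaced by $e_ie_i^\top-I_n/n$. These matrices sum to zero, so $\E\tilde J=0=\E J$. Apply the Poincar\'e inequality to $\zeta(J-\tilde J)$. By \eqref{cut}, the terms due to the cutoff vanish in the limit. Hence $\limsup\E(J-\tilde J)^2\le\varepsilon^2$.

\emph{Step 5: proof of (ii).} Let a dot denote the derivative at $s=0$ along the flow $Z_1\mapsto e^sZ_1$. Gaussian integration by parts and \eqref{cut} give
\[
\Cov(J,S)=\E[\zeta\dot J]/\sqrt{2p}+o(1).
\]
Along the flow, factor the solution as $a_s=R_s^\top R_s$ with $R_s=(a^{-1/2}a_sa^{-1/2})^{1/2}a^{1/2}$. Then $\kappa=\dot Ra^{-1/2}$ is symmetric. Using $R_s$ in place of $a_s^{1/2}$ in the definition of the projection does not affect \eqref{bal}. Put $H=e_1e_1^\top\otimes I_\ell+I_n\otimes\kappa$. Then
\[
\dot\Pi_a=(I-\Pi_a)H\Pi_a+\Pi_aH(I-\Pi_a).
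\]
By \eqref{bal}, $\tr\{(I_n\otimes\kappa)\dot\Pi_a\}=0$. Consequently
\[
\dot J=\tr(H\dot\Pi_a)=2\|(I-\Pi_a)H\Pi_a\|^2\ge0 .
\]
The last expression is unchanged if $\kappa$ is replaced by $[\kappa]_0$, so assume $\tr\kappa=0$. Put $\kappa'=a^{-1/2}\kappa a^{1/2}$. Since $a$, $K(a)$ and their inverses are bounded,
\begin{equation}\label{hess}
\dot J\ge c\min_b\big\{\|y_1+\kappa'y_1+y_1b\|^2+\|(I_{n-1}\otimes\kappa')y_-+y_-b\|^2\big\},
\end{equation}
where $y_-$ stacks $y_2,\dots,y_n$.

Apply Lemma~\ref{gap} to these $n-1$ matrices, noting that $m\le0.55(n-1)\ell$. Denote the corresponding objects by $\Pi_-$, $\Psi_-$ and $\cL_-$. With probability tending to one, for all $b$,
\begin{align*}
\|(I\otimes\kappa)y_-+y_-b\|^2&\ge c\|(I-\Pi_-)(I\otimes\kappa)\Pi_-\|^2\\
&=cr\{\tr(\kappa^2\Psi_-(I))-\langle\kappa,\cL_-\kappa\rangle\}\ge0.3\,cr\|\kappa\|^2 .
\end{align*}
By \eqref{basic} and \eqref{opn}, replacing $\kappa$ by $\kappa'$ changes the norm on the left by at most $C\sqrt{r/n}\|\kappa\|$. For large $n$, the second norm in \eqref{hess} is therefore at least $c\|\kappa'\|$. The singular values of $y_-$ are bounded below, so this norm is also at least $c_n\|b\|$.

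The triangle inequality now gives $\|y_1\|^2\le C_n\dot J$ with probability tending to one. Since $\|y_1\|^2/m\to1/n$ in probability, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thmnull} and~\ref{thmpow}]
First assume (C1) and $\ell\le m\le n\ell/2$. As $\varepsilon\to0$, the approximants in Lemma~\ref{approx}(i) are Cauchy for $\|\cdot\|_*$. Let $f_\infty$ be their limit in the Hilbert space completion of $\cT$. By Lemma~\ref{wicklem}(i) and \eqref{Sdec}, the pair $(J,S)$ is asymptotically normal. Moreover, $\Var J\to\|f_\infty\|_*^2$ and $\E JW(f)\to\langle f_\infty,f\rangle_*$ for $f\in\cT$.

The statistic $J$ is bounded and invariant, so it is orthogonal to every orbit divergence by Lemma~\ref{stein}. Lemma~\ref{wicklem}(iii) then gives $f_\infty\perp\cR$. By Lemma~\ref{extremal}, $\cR^\perp$ is spanned by the projection $\xi^\perp$ of $\xi$, and $\|\xi^\perp\|_*^2=2\cE_n(r)$. Thus $f_\infty=\eta\,\xi^\perp$ for some $\eta\in\R$, and
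\[
\Var J\to2\eta^2\cE_n(r),\qquad \Cov(J,S)\to\sqrt2\,\eta\,\cE_n(r).
\]
Lemma~\ref{approx}(ii) shows that $\eta>0$. The correlation of $J$ and $S$ therefore tends to $\sqrt{\cE_n(r)}$. Since $T^\circ=N\ell J$ and $d\asymp\ell^2$, we also have $\sigma^2_{N,\ell,m}\asymp d$.

Put $k_n=(1-1/n)/\{\theta(n^2-4)\}$, so that $p\,\cE_n(m/\ell)=k_nd$. By \eqref{lan} and Le Cam's third lemma,
\begin{equation}\label{final}
T^\circ/\sigma_{N,\ell,m}\overset d\to N(s,1)\ \text{ under }P_\tau
\quad\text{whenever}\quad \tau\sqrt{k_nd/2}\to s\in\R .
\end{equation}

Now assume only that $d\to\infty$. Transpose the data so that $\ell\le m$. If $m>n\ell/2$, replace $m$ by $n\ell-m$, and repeat these two operations. Each replacement lowers $\ell+m$ and preserves $d$. So the process ends at a pair with $\ell_*\le m_*\le n\ell_*/2$, and $\ell_*\to\infty$. Every subsequence has a further subsequence along which $m_*/\ell_*$ converges and the parity of the number of replacements is constant.

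By Lemma~\ref{lem1}(ii), an even number of replacements leaves $T^\circ$ and $\tau$ unchanged in law. An odd number changes them to $-T^\circ$ and $-\tau/(1+\tau)$, and the two signs cancel in \eqref{final}. Hence \eqref{final} and $\sigma^2_{N,\ell,m}\asymp d$ hold whenever $d\to\infty$. The case $\tau=0$ is Theorem~\ref{thmnull}.

Under the conditions of Theorem~\ref{thmpow}, we have $d\to\infty$, so the standardized critical value tends to $z_q$. For $\tau=\|M\|^2/p$, the limit in \eqref{final} is $s=\lambda\sqrt{\cE_n(r)}$. Lemma~\ref{lem2} completes the proof.
\end{proof}

\end{document}
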